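# When Adaptive Norms Can and Cannot Go Beyond Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Jegelka and Kelner (2022) bound the risk of an efficiently trained three-layer network by twice the risk of any function, plus a term controlled by an adaptive norm of that function. We ask whether a bound of this type can be superpolynomially stronger than every kernel bound.

For uniform inputs on the $d$-dimensional hypercube, it can. We give an explicit norm, no larger than theirs, that admits such a bound with polynomial time and samples. On its unit ball, kernel methods need $d^{\Omega(\epsilon^{-4/3})}$ samples to reach $L_2$ error $\epsilon\gtrsim d^{-3/16}$. We show that no norm learned with polynomially many correlational queries has a gap larger than $d^{\mathrm{poly}(1/\epsilon)}$.

We then prove two barriers for algorithms that use approximate gradients or statistical queries, at any width and depth. If a complexity measure grows polynomially under sums over disjoint inputs, then every efficient distribution-free bound for it is matched, up to polynomial factors, by a kernel chosen without labels. Under uniform inputs on the sphere in $\mathbb R^d$, $d$ even, every bounded rotation-invariant norm ball that is efficiently learnable from noisy binary labels is matched in the same sense by polynomial regression, down to accuracy $2^{-\sqrt d}$.

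## 1 Introduction

Much of the theory of overparameterized networks measures a target function by a norm. The norm of the Neural Tangent Kernel (NTK) comes with efficient training (Jacot et al., 2018; Arora et al., 2019), but it describes fixed features. The variation norm of two-layer networks describes learned features, but optimizing it is hard (Bach, 2017). One would like a norm with both virtues.

Gatmiry et al. (2022) proposed a candidate. They define $\|f\|_\zeta$ as the smallest RKHS norm of $f$ over a family of kernels. For bounded labels, they show that a variant of SGD on a three-layer network finds, in polynomial time, a predictor with squared-loss risk

$$R(\hat f)\le 2R(f)+\tilde O\big((\|f\|_\zeta^2+1)/n\big)\quad\text{for every } f. \tag{1}$$

They suggest that versions for deeper networks could yield stronger depth separations. However, one fixed kernel already has a norm no larger than $\|\cdot\|_\zeta$ (Section 2.1). *Is there any norm for which such a bound is efficiently achievable and far out of reach of kernels?* Liu et al. (2024) likewise ask for a function space that is more adaptive than an RKHS and still efficiently learnable.

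The familiar superpolynomial separations do not answer this question, because they concern nonconvex classes such as single neurons (Yehudai & Shamir, 2019). A norm must also give small complexity to sums and differences of these functions. In such combinations, the low-degree signal that guides training can cancel.

The bound (1) has two further attractive properties. It assumes essentially nothing about the input distribution, and its norm is rotation invariant. *Can a deeper network keep either property and still go far beyond kernels?*

Our results are as follows.

- **A norm beyond all kernels.** For uniform inputs on the hypercube, we construct a norm for which $R(\hat f)\le2R(f)+\delta$ is achievable on the unit ball in time $\mathrm{poly}(d/\delta)$. At inverse-polynomial accuracy, kernel methods need $\exp(d^{\Omega(1)})$ samples. Adding one fixed layer gives a separation from two-layer networks with polynomially bounded weights (Theorem 1).

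- **The largest possible gap.** Under any fixed input law, a norm with such a guarantee from correlational queries is $\epsilon$-approximated by $d^{\mathrm{poly}(1/\epsilon)}$ fixed features. Our example attains this form (Theorem 2).

- **Distribution-free bounds are kernel bounds.** For statistical query algorithms and measures that grow polynomially under sums over disjoint inputs, a kernel chosen from the input law alone matches the bound up to polynomial factors (Theorem 3). For an arbitrary norm, the loss is a factor depending only on the accuracy and the leading constant (Theorem 4).

- **Invariant norms are kernel norms.** For statistical query algorithms, bounded rotation-invariant norm balls on the sphere collapse to low-degree polynomials, even when the inputs are known to be uniform (Theorem 5, for even $d$).

The algorithm of Theorem 1 combines gradient steps with a projection onto a known dictionary. It is not plain SGD, and its rate is polynomial rather than $1/n$. The barriers do not cover SGD with exact gradients, which on designed networks can simulate any efficient learner (Abbe & Sandon, 2020). They bound the size of the competing feature space, and not the time needed to construct it.

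**Further Related work.** Agnostic statistical query learning with leading constant *one* is known to imply approximation by few features (Feldman, 2012; Dachman-Soled et al., 2015; Gollakota et al., 2020; Diakonikolas et al., 2021). These are the closest precedents for our barriers. They use labels that are only weakly correlated with the class, and on such labels (1) is vacuous. Our task is to obtain the same conclusion from labels that the class fits well.

Malach et al. (2021) and Karchmer & Malach (2025) relate gradient learning to tangent kernels and random features. Feldman et al. (2026) asked whether distribution-free learnability implies a small linear representation. Patel (2026), Barzilai (2026) and Chen et al. (2026) showed that it does not. Their lower bounds concern features fixed before the input law is known, whereas the features in Theorem 3 depend on that law.

On the positive side, Allen-Zhu & Li (2019) and Li et al. (2020) separate trained networks from kernels on nonconvex classes. The latter use orthogonal ReLU neurons, and theirs is the closest precedent for Theorem 1. Celentano et al. (2021) study the tractability of a particular scale of spaces between an RKHS and the variation space. We credit the proof techniques in Section 5.

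## 2 Setup and Approximation by Kernels

Inputs lie in a finite set $X$, except in Theorem 5, and have law $D$. We write $R(f)=\mathbb E(y-f(x))^2$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of $L_1(D)$ and $L_2(D)$, and $|\cdot|$ denotes the Euclidean norm. The letters $c,C$ denote positive absolute constants.

For a class $F$, let $\kappa_\epsilon(F,D)$ be the infimum of $M^2$ over pairs $(K,M)$ such that

$$K(x,x)\le1\ \text{ for all }x,\qquad \forall f\in F\ \ \exists h:\ \|h\|_K\le M,\ \ \|f-h\|_1\le\epsilon .$$

If $F$ and the labels take values in $[-1,1]$, then a clipped kernel predictor reaches expected risk $\inf_FR+5\epsilon$ from $O(1+\kappa_\epsilon/\epsilon^2)$ examples (Appendix A.6).

### 2.1 The adaptive norm and a fixed kernel

The family of Gatmiry et al. (2022) consists of the kernels $K^\infty\odot\sum_g g\otimes g$ with $\sum_g\|g\|_{H^\infty}^2\le1$. Here $H^\infty$ is the two-layer NTK and $K^\infty$ is another fixed dot-product kernel.

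Cauchy–Schwarz gives $\sum_g g\otimes g\preceq H^\infty$. By Schur's product theorem, every kernel in the family is dominated by $K^\infty\odot H^\infty$. Hence

$$\|f\|_{K^\infty\odot H^\infty}\le\|f\|_\zeta. \tag{2}$$

### 2.2 Algorithms

A *$(T,\tau)$-algorithm*, with $0<\tau\le1$, draws a seed $\omega$ from a finite set. It then adaptively makes $T$ vector-valued queries $g_t(x,y)$ with $|g_t|\le1$. Each answer is within $\tau$ of $\mathbb Eg_t$. A guarantee must hold with probability at least $2/3$ for every valid rule of answering. The *cost* is $T/\tau^2$.

This includes statistical query algorithms (Kearns, 1998). It also includes $T$ steps of gradient descent on any network whose per-example gradients are bounded by $G$, provided the guarantee tolerates gradient errors of size $\tau G$. Width and depth do not enter the cost.

For labels in $\{\pm1\}$, the algorithm *weakly learns* a law if it outputs $\hat f$ with $|\hat f|\le1$ and $\mathbb E[y\hat f(x)]>\tau$.

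When $D$ is known and $\mathbb Ey^2\le1$, a *correlational* algorithm instead makes queries $y\phi(x)$ with $\mathbb E_D|\phi|^2\le1$. This is the usual model for gradients of the squared loss.

## 3 Complexity Measures and Generalization

### 3.1 Generalization beyond every kernel

Let $q$ be a sufficiently large power of two, $d=q^2$ and $r=\lfloor\sqrt q\rfloor$. Let $D$ be uniform on $\{\pm1\}^d$, with coordinates indexed by $\mathbb F_q^2$. For each polynomial $p$ over $\mathbb F_q$ of degree at most $r$, define

$$S_p=\{(u,p(u)):u\in\mathbb F_q\},\qquad \phi_p(x)=\mathrm{ReLU}\Big(q^{-1/2}\sum_{i\in S_p}x_i\Big).$$

Fix any dot-product kernel $K_0$ with $K_0(x,x)\le1$, and set

$$\|f\|_*=\inf\Big\{\|h\|_{K_0}+\sum_p|a_p|\ :\ f=h+\sum_pa_p\phi_p\Big\}.$$

If $K_0$ is $K^\infty\odot H^\infty$ on normalized inputs, then $\|f\|_*\le\|f\|_\zeta$ by (2).

**Theorem 1** *In this setting the following hold.*

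*(a) For every $\gamma>1$ and $\delta\in(0,1)$, Algorithm 1 is a correlational algorithm with cost and running time $(d/\delta)^{O_\gamma(1)}$, and it can be run from that many samples. For arbitrary labels with $\mathbb Ey^2\le1$, it achieves*

$$R(\hat f)\le\gamma R(f)+\delta\quad\text{for all } \|f\|_*\le1.$$

*(b) Let $Cd^{-3/16}\le\epsilon\le c$. Every linear space $V$ with $\mathbb E_p\,\mathrm{dist}_{L_2}(\phi_p,V)^2\le\epsilon^2$, for uniformly random $p$, has dimension at least $d^{c\epsilon^{-4/3}}$. Also, $\kappa_{c/d}(\{\phi_p\},D)\ge\exp(cd^{1/4})$.*

*(c) For the same range of $\epsilon$, consider a two-layer ReLU network on uniform inputs $(x,x')$, with $m$ neurons and all parameters bounded by $m$. If it is within $\epsilon$ of $\phi_p(x\odot x')$ in $L_2$, then $m\ge d^{c\epsilon^{-4/3}}$.*

Rescaling the labels extends (a) to $\|f\|_*\le M$ in time $\mathrm{poly}(dM/\delta)$.

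A kernel method predicts in the span of the $n$ functions $K(x_i,\cdot)$. Thus (b) bounds its sample size, even if the kernel depends on the unlabeled inputs.

The function in (c) is a three-layer ReLU network of size $O(q)$, because $x_ix_i'=|x_i+x_i'|-1$. Algorithm 1 learns the whole norm ball of such networks when run on $x\odot x'$. This gives a norm-based bound that separates depths, although the extra layer is fixed.

### 3.2 Comparison with kernel fitting

At constant accuracy, Theorem 1 gives only a polynomial gap. This is forced for every norm.

**Theorem 2** *Let $D$ be any law, and let $B$ be a compact, convex, symmetric subset of the unit ball of $L_2(D)$. Let $d\ge2$ and $a,\gamma\ge1$. Suppose that for each $\delta\in(0,1)$, a correlational algorithm of cost at most $(d/\delta)^a$ achieves $R(\hat f)\le\gamma\min_BR+\delta$ whenever $\mathbb Ey^2\le1$.*

*Then, for each $\epsilon\in(0,1)$, all of $B$ lies within $L_2$ distance $\epsilon$ of a linear space of dimension at most*

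$$d^{(2/\epsilon)^{O(\gamma\log 2a)}}.$$

Theorems 1 and 2 identify the largest gap as $d^{\mathrm{poly}(1/\epsilon)}$, up to the degree of the polynomial.

### 3.3 Distribution-free bounds

The next theorem assumes much less than (1). The algorithm only has to beat random guessing, and only on noiseless data that a sum of functions in the class fits closely at every point.

**Theorem 3** *Let $F\subseteq[-1,1]^X$, let $\epsilon,\theta\in(0,1)$, and let $k\ge2(\theta\epsilon)^{-2}\ln(13/\tau)$ be an integer. Suppose a $(T,\tau)$-algorithm weakly learns every law on $X^k\times\{\pm1\}$ under which*

$$\Big|y-a\Big(\frac1k\sum_{j=1}^kf_j(x_j)-b\Big)\Big|\le\theta\quad\text{almost surely} \tag{3}$$

*for some $f_j\in F$, $1\le a\le1/\epsilon$ and $|b|\le1$. Then for every law $D$ on $X$:*

*(a) $\kappa_\epsilon(F,D)\le Ck^2T/\tau^2$.*

*(b) With probability $0.99$, such a kernel is found by queries that do not involve the label, at cost $\mathrm{poly}(T,k,1/\tau,\log|X|)$.*

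*(c) For arbitrary labels in $[-1,1]$, a clipped linear predictor over the features of this kernel reaches expected risk $\inf_FR+5\epsilon$ from $O(k^2\log(2T)/(\tau\epsilon)^2)$ labeled examples.*

Estimating a single query to tolerance $\tau$ takes about $1/\tau^2$ examples. So at fixed $\epsilon$ and $\theta$, part (c) loses only logarithmic factors in the number of labels.

Let $\mathfrak C$ assign a complexity in $[0,\infty]$ to functions on hypercubes of every dimension. Call $\mathfrak C$ *additive* if, for all $f_j$ on $\{\pm1\}^d$, $a\ge1$ and $|b|\le1$,

$$\mathfrak C\Big(a\Big(\frac1k\sum_jf_j(x_j)-b\Big)\Big)\le\mathrm{poly}\big(k,d,a,\max_j\mathfrak C(f_j)\big).$$

At any fixed depth, the least number of neurons, the least squared weight norm and the least path norm are all additive. To see this, place the $k$ networks side by side.

**Corollary 1** *Let $\mathfrak C$ be additive and let $\gamma\ge1$ be constant. Suppose algorithms of cost $\mathrm{poly}(d,M,1/\delta)$ achieve $R(\hat f)\le\gamma R(f)+\delta$ for all $f$ with $\mathfrak C(f)\le M$, under every law with binary labels. Then for every $D$,*

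$$\kappa_\epsilon\big(\{f:\mathfrak C(f)\le M,\ |f|\le1\},D\big)\le\mathrm{poly}(d,M,1/\epsilon).$$

Thus any superpolynomial advantage certified by such a bound is already available from features chosen without labels.

For norms we can drop additivity, at a price that depends on the accuracy. We then only need the guarantee for input laws of bounded density relative to $D$.

**Theorem 4** *Let $F\subseteq[-1,1]^X$ be compact, convex and symmetric. Let $\epsilon,\theta\in(0,1)$ and $k=\lceil12/(\theta\epsilon)^2\rceil$. Suppose a $(T,\tau)$-algorithm weakly learns every law on $X\times\{\pm1\}$ whose input marginal is at most $(3\cdot2^k/\epsilon)D$ and for which $R(f)\le\theta^2$ for some $f\in(2/\epsilon)F$. Then*

$$\kappa_\epsilon(F,D)\le C\,2^k\epsilon^{-2}\,T/\tau^2.$$

### 3.4 Invariant concept classes

The norm of Theorem 1 singles out a dictionary of directions. The next result shows that, on the sphere, a separating norm has to break rotational symmetry.

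**Theorem 5** *Let $d\ge4$ be even and let $D$ be uniform on $S^{d-1}$. Let $F$ be a convex, symmetric, rotation-invariant and $L_2$-closed set of functions with values in $[-1,1]$. Suppose a $(T,\tau)$-algorithm achieves $\|\hat f-f\|_2\le\delta$ whenever $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f(x)$ with $f\in F$.*

*If $\ell\ge1$ and $\binom d{\ell+1}>3T/\tau^2$, then every $f\in F$ is within $L_2$ distance $2\cdot22^\ell\delta$ of a polynomial of degree at most $\ell$.*

*In particular, suppose cost $(d/\delta)^a$ suffices for every $\delta\in(0,1)$, where $a\ge1$. Then for $d\ge d_0(a)$ and $2^{-\sqrt d}\le\epsilon<1$, a space of polynomials of dimension $(d/\epsilon)^{O(a)}$ approximates $F$ within $\epsilon$.*

## 4 Algorithm: Projected Gradient Steps from Sparse Neurons

Write $\chi_J(x)=\prod_{i\in J}x_i$, and call $|J|$ the degree of this character. Consider the polynomial neuron $\sum_{|J|=j}\prod_{i\in J}w_ix_i$, with $w$ the indicator of a set $I$ of size $j-1$. The gradient of its correlation with $y$ has coordinates $\mathbb E[y\chi_{I\cup\{i\}}]$ for $i\notin I$. The algorithm computes these gradients, projects each onto the dictionary, and then fits the output layer.

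**Parameters.** Fix $\eta\in(0,1]$ with $(1+\eta)^3\le\gamma$. Let $\ell\ge8$ be the least even integer such that $\xi:=q^{-\ell/8}\le\eta\delta/256$. Let $L=\Lambda\ell$, where $\Lambda=\lceil C\eta^{-4/3}\rceil$. Let $\Pi$ be the projection onto the characters of those degrees $j$ for which $j\le L$ or $\binom dj\le\xi^{-2}$.

**Algorithm 1**

1. If $\ell>r$, let $\mathcal L$ contain all polynomials of degree at most $r$, and go to step 4. Otherwise start with $\mathcal L=\emptyset$.
2. Compute estimates $\tilde y(J)$ of $\mathbb E[y\chi_J]$ for $\ell\le|J|\le2\ell$, with total Euclidean error at most $\xi$.
3. For each even $j\in[\ell,2\ell]$ and each set $I$ of size $j-1$:
   - Set $v_I(i)=\tilde y(I\cup\{i\})$ for $i\notin I$, and $v_I(i)=0$ for $i\in I$.
   - In each row $u\in\mathbb F_q$, choose $s(u)$ maximizing $|v_I(u,s(u))|$.
   - If some $p$ of degree at most $r$ agrees with $s$ on at least $2q/3$ rows, add it to $\mathcal L$.
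4. By projected gradient descent, minimize $R$ to within $\delta/2$ over

$$\mathcal C=\Big\{g+\sum_{p\in\mathcal L}b_p\phi_p\ :\ g=\Pi g,\ \|g\|_2\le1,\ \sum_p|b_p|\le1\Big\}.$$

Since $2q/3>(q+r)/2$, the polynomial in step 3 is unique. Reed–Solomon decoding finds it in polynomial time (Welch & Berlekamp, 1986).

## 5 High Level Idea of the Analysis

**Relative versus absolute approximation.** A kernel must approximate every function in the ball with small absolute error. For a constant-factor bound, it is enough to observe most of the *energy* of each function and decode the rest. This is the distinction between Kolmogorov and Gelfand widths that underlies compressed sensing (Kashin, 1977). Graphs of polynomials were used for that purpose by DeVore (2007).

Our neurons have nearly disjoint supports, so above degree $\ell$ they cannot cancel. The Fourier tail of ReLU follows a power law, so the energy above degree $\Lambda\ell$ is a small fraction of the energy in degrees $[\ell,2\ell]$. Hiding a neuron from step 3 therefore costs the noise much more than missing it costs the learner. Reading Fourier coefficients from a gradient follows Barak et al. (2022), and the depth argument follows Daniely (2017).

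**Cancelling the visible part.** Convexity lets us subtract from a function the part that an algorithm can see. Goel et al. (2020) and Diakonikolas et al. (2020) did this for particular networks.

For a general norm, removing $N$ principal components multiplies the norm by about $\sqrt N$. Iterating this step gives Theorem 2. For an invariant norm, removing all degrees up to $\ell$ costs only $C^\ell$, far less than $d^\ell$. Combining this with Schur orthogonality, used as in Abbe & Boix-Adserà (2022), gives Theorem 5.

**Amplifying a weak correlation.** If no kernel approximates $F$, duality gives labels that correlate weakly with $F$ but are invisible to the queries. We combine many such instances, so that an average of functions in $F$ predicts the label almost perfectly while the instance stays invisible. This adapts the gapped-majority amplification of Bouland et al. (2017).

The algorithm may also query the input marginal, so the marginal must stay hidden too. For this reason each new instance is chosen against the queries *averaged over the earlier instances*. The search for the kernel uses multiplicative weights, as in Gupta et al. (2011) and Feldman (2017).

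# A Appendix

## A.1 Fourier weights of the neurons

For a set $\mathcal S$ of degrees, let $f^{\mathcal S}$ be the part of $f$ in those degrees. By symmetry, $\hat\phi_p(J)=c_{|J|}\mathbf 1\{J\subseteq S_p\}$, where $c_j$ does not depend on $p$. Put $W_j=\binom qjc_j^2$ and $W_{\mathcal S}=\sum_{j\in\mathcal S}W_j\le1$.

**Lemma 1**

*(i) $W_j=0$ for odd $j\ge3$, and $W_j\ge cj^{-5/2}$ for even $2\le j\le q$. Hence $W_{[j,2j]}\ge c_0j^{-3/2}$ for even $2\le j\le q/2$, with $c_0>0$ absolute. Also $W_{>L}\le CL^{-3/2}$.*

*(ii) If $p\ne p'$ and all degrees in $\mathcal S$ are at least $j$, then $0\le\langle\phi_p^{\mathcal S},\phi_{p'}^{\mathcal S}\rangle\le q^{-j/2}W_{\mathcal S}$.*

*(iii) $\|h^{\mathcal S}\|_2^2\le\|h\|_{K_0}^2/\min_{j\in\mathcal S}\binom dj$.*

**Proof of Lemma 1**

(i) We have $\mathrm{ReLU}(s)=(s+|s|)/2$. Since $q$ is even, the discrete derivative of $|\sum_ix_i|$ in one variable is the majority of the other $q-1$ variables. Therefore, for $j\ge2$,

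$$W_j=\frac1{4j}\,W^{j-1}[\mathrm{Maj}_{q-1}],$$

where $W^t$ denotes Fourier weight at degree $t$.

Majority has no weight at even degrees. For odd $t$, the weight $W^t[\mathrm{Maj}_n]$ decreases along odd $n\ge t$ to a limit $w_t=\Theta(t^{-3/2})$, and these limits sum to one (O'Donnell, 2014, Section 5.3). This gives the lower bounds. It also gives $\sum_{t\ge L}W^t[\mathrm{Maj}_n]\le\sum_{t\ge L}w_t\le CL^{-1/2}$, from which the tail bound follows.

(ii) Two distinct graphs share at most $r$ points. At degree $t$, the inner product is therefore $W_t\binom{|S_p\cap S_{p'}|}t/\binom qt\le W_t(r/q)^t$.

(iii) The characters of degree $j$ are eigenfunctions of $K_0$ with a common eigenvalue. The trace of $K_0$ is at most one, so this eigenvalue is at most $1/\binom dj$. ∎

## A.2 Analysis of Algorithm 1

**Proof of Theorem 1(a)**

Fix $f=h+\sum_pa_p\phi_p$ with $\|h\|_{K_0}+\sum_p|a_p|\le1$. Call $p$ *heavy* if $|a_p|\ge\xi$, and *light* otherwise. There are at most $1/\xi$ heavy polynomials.

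By Lemma 1(ii), if $\sum_p|b_p|\le1$ and all degrees in $\mathcal S$ are at least $\ell$, then

$$\Big\|\sum_pb_p\phi_p^{\mathcal S}\Big\|_2^2\le W_{\mathcal S}\sum_pb_p^2+\xi^4. \tag{4}$$

In particular, any collection of light terms has norm at most $\sqrt{2\xi}$ in such degrees.

*Missed neurons are paid for by the noise.* Suppose first that $\ell\le r$. Let $\mathcal W=[\ell,2\ell]$ and

$$z=\sum_{|J|\in\mathcal W}\tilde y(J)\chi_J-\sum_{p\text{ heavy}}a_p\phi_p^{\mathcal W}.$$

For $j\in\mathcal W$ we have $\binom dj\ge q^j\ge\xi^{-2}$, so $\|h^{\mathcal W}\|_2\le\xi$. Also $\|\mathbb E[y\mid x]-f\|_2^2\le R(f)$. Hence

$$\|z\|_2\le\sqrt{R(f)}+4\sqrt\xi.$$

Fix a heavy $p$ and an even $j\in\mathcal W$. Call a $(j-1)$-subset $I\subset S_p$ *private* if $|I\cap S_{p'}|\le j-3$ for every other heavy $p'$. By a union bound, the fraction of subsets that are not private is at most

$$\xi^{-1}j\,q^{-(j-2)/2}\le jq^{-j/4}\le1/2.$$

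Let $\mathcal N(p,j)$ consist of the sets $I\cup\{i\}$ with $I$ private and $i\notin I$. Such a set meets $S_p$ in at least $j-1$ points, and it meets every other heavy support in at most $j-2$ points. So the families $\mathcal N(p,j)$ are pairwise disjoint. Moreover, for private $I$ and $i\notin I$,

$$v_I(i)=a_pc_j\mathbf 1\{i\in S_p\}+\hat z(I\cup\{i\}).$$

Suppose $p\notin\mathcal L$. Then for each private $I$, more than $q/3$ rows have $s(u)\ne p(u)$. At least $q/3-j\ge q/6$ of these rows are disjoint from $I$. In each such row, the absolute values of the noise at $(u,s(u))$ and $(u,p(u))$ sum to at least $|a_pc_j|$. Therefore

$$\sum_{i\notin I}\hat z(I\cup\{i\})^2\ge qa_p^2c_j^2/12.$$

Sum this over private $I$. Each set $J$ is counted at most $j$ times, so

$$\sum_{J\in\mathcal N(p,j)}\hat z(J)^2\ge\frac q{24j}\binom q{j-1}a_p^2c_j^2\ge\frac{a_p^2W_j}{24}.$$

Summing over $p$ and $j$, and using disjointness, gives

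$$W_{\mathcal W}\sum_{p\text{ heavy},\ p\notin\mathcal L}a_p^2\le24\|z\|_2^2. \tag{5}$$

*The output layer.* Let $e=(\mathrm{Id}-\Pi)\big(h+\sum_{p\notin\mathcal L}a_p\phi_p\big)$. Then $f-e\in\mathcal C$.

By Lemma 1(i), the choice of $\Lambda$ ensures $24W_{>L}\le\eta^2W_{\mathcal W}$. Lemma 1(iii) gives $\|(\mathrm{Id}-\Pi)h\|_2\le\xi$. Combining these with (4) and (5),

$$\|e\|_2\le\xi+\sqrt{2\xi}+\eta\|z\|_2+\xi^2\le\eta\sqrt{R(f)}+8\sqrt\xi.$$

If instead $\ell>r$, then no polynomial is missed and $\|e\|_2\le\xi$. In both cases,

$$R(f-e)\le\big((1+\eta)\sqrt{R(f)}+8\sqrt\xi\big)^2\le(1+\eta)^3R(f)+128\xi/\eta\le\gamma R(f)+\delta/2.$$

Step 4 adds at most $\delta/2$.

*Resources.* By minimality of $\ell$, both $d^L$ and $1/\xi$ are $(d/\delta)^{O_\gamma(1)}$. In step 1 the list has $q^{r+1}\le q^\ell$ elements. So all lists and feature sets have polynomial size.

Step 4 minimizes a convex quadratic over a product of two balls. Its Gram matrix is given by binomial sums, and its linear term by correlational queries of inverse-polynomial tolerance.

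Every query function is bounded by $\sqrt q$. Chebyshev's inequality therefore lets us answer all queries from polynomially many fresh samples. ∎

## A.3 Lower bounds for kernels and two-layer networks

**Proof of Theorem 1(b)**

Let $j$ be the largest even integer with $c_0j^{-3/2}\ge8\epsilon^2$. In the stated range, $j=\Theta(\epsilon^{-4/3})$ and $2\le j\le2r$.

Let $e_p$ be $\phi_p^{\ge j}$ normalized in $L_2$. By Lemma 1(ii), the operator $\mathbb E_p\,e_p\otimes e_p$ has norm at most $q^{-r-1}+q^{-j/2}\le2q^{-j/2}$. Projecting onto degrees at least $j$ gives

$$\mathbb E_p\,\mathrm{dist}(\phi_p,V)^2\ge W_{\ge j}\big(1-2q^{-j/2}\dim V\big).$$

Since $W_{\ge j}\ge8\epsilon^2$, we get $\dim V\ge d^{j/4}/4$.

For the second claim, let $K$ be a kernel with diagonal at most one, and write $K[\psi]=\mathbb E\,\psi(x)K(x,x')\psi(x')$ for independent $x,x'\sim D$. The characters $\chi_{S_p}$ are orthonormal, so $K[\chi_{S_p}]\le q^{-r-1}$ for some $p$.

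If $\|\phi_p-h\|_1\le c/d$, then by Lemma 1(i),

$$\|h\|_K\sqrt{K[\chi_{S_p}]}\ge|\langle h,\chi_{S_p}\rangle|\ge\sqrt{W_q}-c/d\ge c'q^{-5/4}.$$

Thus $\|h\|_K^2\ge\exp(cd^{1/4})$. ∎

**Proof of Theorem 1(c)**

In each neuron, round the contribution of $x$ to the preactivation to a multiple of $\epsilon/m^2$. This changes the output by at most $\epsilon$. As a matrix indexed by $(x,x')$, the rounded network has rank $N\le5dm^4/\epsilon$.

The operator with kernel $\phi_p(x\odot x')$ has singular values $|\hat\phi_p(J)|$. Take $j$ as in part (b). Each squared singular value with $|J|\in[j,2j]$ is at most $W_{[j,2j]}/\binom qj$. The Eckart–Young theorem gives

$$4\epsilon^2\ge W_{[j,2j]}\Big(1-N\Big/\binom qj\Big).$$

Hence $N\ge\frac12\binom qj\ge\frac12(\sqrt q/2)^j$, and the claim follows. ∎

## A.4 The largest possible gap

**Proof of Theorem 2**

Let $f$ be drawn from any law on $B$, and let $\Sigma=\mathbb E\,f\otimes f$. Write $f_\lambda$ for the projection of $f$ onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda$. Put $t(\lambda)=\mathbb E\|f_\lambda\|_2^2\le1$.

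*The residual stays in a multiple of $B$.* We have $f-f_\lambda=\Sigma u$ for some $u$ with $\langle u,\Sigma u\rangle\le1/\lambda$. Now $\Sigma u=\mathbb E_{f'}[\langle f',u\rangle f']$, and $\mathbb E_{f'}|\langle f',u\rangle|\le\lambda^{-1/2}$. Convexity and symmetry give $f-f_\lambda\in\lambda^{-1/2}B$. So for $\lambda\le1$,

$$sf_\lambda\in B,\qquad s=\sqrt\lambda/2.$$

*One step of decay.* Let $\lambda\le1/d$, $\delta=\lambda^2$ and $\lambda'=\lambda^{3a+4}$. Take the algorithm for $\delta$, and reduce its tolerance if necessary so that $\tau^2\le\delta$. Its cost is then at most $(d/\delta)^{a+1}\le\lambda^{-3a-3}$.

Run it with all answers equal to zero. Let $\phi_1^\omega,\dots,\phi_T^\omega$ be its query functions. Let $\phi^\omega_{T+1}$ be its output normalized in $L_2$, or zero if the output is zero. Define

$$Z(f)=\mathbb E_\omega\sum_{i\le T+1}\big|\mathbb E_D[f_{\lambda'}\phi_i^\omega]\big|^2.$$

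The second-moment operator of $f_{\lambda'}$ has norm at most $\lambda'$, so $\mathbb EZ(f)\le(T+1)\lambda'$.

Consider the labels $y=sf_{\lambda'}(x)$, with the rule that answers zero whenever zero is valid. If $Z(f)\le\tau^2/2$, then with probability at least $1/2$ all $T+1$ correlations are at most $\tau$. This event intersects the event of success. Comparing with $sf_\lambda\in B$ on the intersection gives

$$s^2\big(\|f_{\lambda'}\|_2^2-\tau^2\big)\le R(\hat f)\le\gamma s^2\|f_\lambda-f_{\lambda'}\|_2^2+\delta.$$

Since $\|f_{\lambda'}\|_2\le1$, it follows that for every value of $Z(f)$,

$$\|f_{\lambda'}\|_2^2\le\gamma\|f_\lambda-f_{\lambda'}\|_2^2+2\delta/s^2+2Z(f)/\tau^2.$$

Taking expectations yields $t(\lambda')\le\gamma\big(t(\lambda)-t(\lambda')\big)+12\lambda$. Equivalently,

$$t(\lambda')\le\frac{\gamma\,t(\lambda)+12\lambda}{\gamma+1}.$$

*Iteration.* Start from $\lambda_0=\epsilon^2/(48d)$ and take $m=\lceil(\gamma+1)\ln(4/\epsilon^2)\rceil$ steps. Then

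$$t(\lambda_m)\le\Big(\frac{\gamma}{\gamma+1}\Big)^m+12\lambda_0\le\epsilon^2/2.$$

At most $N=1/\lambda_m=\lambda_0^{-(3a+4)^m}$ eigenvalues exceed $\lambda_m$.

So for every law on $B$, some operator $0\preceq A\preceq\mathrm{Id}$ of trace at most $N$ has $\mathbb E\langle f,(\mathrm{Id}-A)f\rangle\le\epsilon^2/2$. By the minimax theorem, one such $A$ works for every $f\in B$. Its eigenvectors with eigenvalue above $1/2$ span a space of dimension at most $2N$, and this space is within $\epsilon$ of every $f\in B$. ∎

## A.5 Features from a run on random labels

Let $P_0$ be a law whose label is a uniform sign independent of the input. Run the algorithm with exact answers for $P_0$. Let $g_1^\omega,\dots,g_T^\omega$ be its queries, and put $g_{T+1}^\omega=y\hat f^\omega(x)$, with the output clipped to $[-1,1]$. For a signed measure $\Delta$, define

$$\mathsf N(\Delta)=\mathbb E_\omega\max_{t\le T+1}\Big|\int g_t^\omega\,d\Delta\Big|.$$

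This seminorm is at most the total mass of $|\Delta|$.

**Lemma 2** *If the algorithm weakly learns $P$, then $\mathsf N(P-P_0)\ge2\tau/3$.*

**Proof of Lemma 2**

Answer each query by its mean under $P_0$ whenever this is valid for $P$. If the maximum above is at most $\tau$, then the run coincides with the run on $P_0$, and $\mathbb E_P[y\hat f]\le\tau$. This can happen with probability at most $1/3$. ∎

**Lemma 3** *Assume the hypothesis of Theorem 3, and let $\eta=\tau/(3k)$. For every law $\hat D$ on $X$ there are feature maps $\phi^{\omega,t,s}$ on $X$, indexed by $t\le T+1$ and $s=\pm1$ and bounded by one, with the following property. Put*

$$\mathsf N_{\hat D}(\mu)=\mathbb E_\omega\max_{t,s}\Big|\int\phi^{\omega,t,s}d\mu\Big|.$$

*If two laws $D^+,D^-$ satisfy $\mathsf N_{\hat D}(D^\pm-\hat D)\le\eta$, then $\mathbb E_{D^+}f-\mathbb E_{D^-}f<2\epsilon$ for all $f\in F$.*

**Proof of Lemma 3**

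Let $P_0$ have input law $\hat D^k$. We try to choose triples $(D_j^+,D_j^-,f_j)$ for $j=1,\dots,k$ in turn. Given the earlier triples, define

$$\phi_j^{\omega,t,s}(x)=\mathbb E\,g_t^\omega(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_k,s).$$

Here the other blocks are independent, with $x_i\sim D_i^s$ for $i<j$ and $x_i\sim\hat D$ for $i>j$. If these features have the stated property, we are done. Otherwise, let $(D_j^+,D_j^-,f_j)$ be a violation.

Suppose all $k$ steps produce a violation. Let $P_j$ be the following law. The label $y$ is uniform, and given $y$ the blocks are independent, with $x_i\sim D_i^y$ for $i\le j$ and $x_i\sim\hat D$ for $i>j$. Then

$$\int g_t^\omega\,d(P_j-P_{j-1})=\frac12\sum_s\int\phi_j^{\omega,t,s}\,d(D_j^s-\hat D).$$

Hence $\mathsf N(P_j-P_{j-1})\le\eta$, and so $\mathsf N(P_k-P_0)\le\tau/3$.

Under $P_k$, the average $\bar f=\frac1k\sum_jf_j(x_j)$ has conditional mean $b+ym$ given $y$, for some $|b|\le1$ and $m\in[\epsilon,1]$. By Hoeffding's inequality, the event $|\bar f-b-ym|\le\theta\epsilon$ fails with probability at most $2e^{-k\theta^2\epsilon^2/2}\le2\tau/13$.

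Let $P$ be $P_k$ conditioned on this event. Then $P$ satisfies (3) with $a=1/m$. However,

$$\mathsf N(P-P_0)\le\tau/3+4\tau/13<2\tau/3,$$

which contradicts Lemma 2. ∎

## A.6 Distribution-free bounds

**Proof of Theorem 3**

(a) Let $\hat D$ be any law with $\mathsf N_{\hat D}(D-\hat D)\le\eta/2$, for instance $\hat D=D$. Let $\mathcal B$ consist of the functions

$$h=\mathbb E_\omega\sum_{t,s}\langle u^{\omega,t,s},\phi^{\omega,t,s}\rangle,\qquad\sum_{t,s}|u^{\omega,t,s}|\le1\ \text{ for each }\omega.$$

This set is compact and convex, and its support function is $\mathsf N_{\hat D}$. Put $M=2/\eta=6k/\tau$.

Suppose some $f\in F$ is at $L_1(D)$ distance greater than $\epsilon$ from $\mathbb R+M\mathcal B$. By separation, there is $\psi$ with $|\psi|\le1$, $\mathbb E_D\psi=0$ and

$$\mathbb E_D[\psi f]>\epsilon+M\,\mathsf N_{\hat D}(\psi D).$$

The left side is at most one, so $\mathsf N_{\hat D}(\psi D)\le\eta/2$. The laws $D^\pm=(1\pm\psi)D$ now contradict Lemma 3.

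So each $f\in F$ is within $\epsilon$ of some $b+h$ with $h\in M\mathcal B$, and necessarily $|b|\le M+2$. The kernel

$$K(x,x')=\frac12+\frac1{4(T+1)}\mathbb E_\omega\sum_{t,s}\langle\phi^{\omega,t,s}(x),\phi^{\omega,t,s}(x')\rangle$$

has diagonal at most one, and $\|b+h\|_K^2\le2(M+2)^2+4(T+1)M^2$.

(b) It suffices to find a law $\hat D$ as in (a). Start from the uniform law. In each round, draw $m$ seeds. For these seeds, query $\mathbb E_D\phi^{\omega,t,s}$ for all $t,s$ with tolerance $\eta/16$, using the features of the current $\hat D$. Stop if every answer is within $3\eta/16$ of the corresponding mean under $\hat D$.

Otherwise, the direction of a discrepancy gives a function $h$ with $|h|\le1$ and $\mathbb E_Dh-\mathbb E_{\hat D}h>\eta/8$. Replace $\hat D$ by the law proportional to $\hat De^{\eta h/8}$. By Hoeffding's lemma, $\mathrm{KL}(D\|\hat D)$ decreases by at least $\eta^2/128$. So there are at most $128\eta^{-2}\ln|X|$ updates.

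If $\mathsf N_{\hat D}(D-\hat D)>\eta/2$, then a random seed has a true discrepancy above $\eta/4$ with probability at least $\eta/8$. Hence a round stops wrongly with probability at most $e^{-m\eta/8}$. A polynomial $m$ and a union bound finish the proof.

(c) Extend the loss $u\mapsto(u-y)^2$ from $[-1,1]$ to $\mathbb R$ along its tangents at $\pm1$. The extended loss is convex and $4$-Lipschitz, and it dominates the squared loss of the clipped prediction.

Minimize its empirical value over $[-M-2,M+2]+M\mathcal B$. The best population value in this class is at most $\inf_FR+4\epsilon$.

For independent uniform signs $\sigma_i$, each variable $|\frac1n\sum_i\sigma_i\phi^{\omega,t,s}(x_i)|$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. So the class has Rademacher complexity $O(M\sqrt{\log(2T)/n})$. Symmetrization and contraction give the claim.

The same argument for an RKHS ball proves the remark in Section 2. ∎

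**Proof of Corollary 1**

Take $\theta=(2\gamma)^{-1/2}$ and $\delta=1/4$. By additivity, the function in (3) has polynomial complexity, and its risk is at most $\theta^2$. The assumed algorithm in dimension $kd$ therefore achieves $R(\hat f)\le3/4$. After clipping, $\mathbb E[y\hat f]\ge1/8$.

Reduce $\tau$ to at most $1/9$, so that this is weak learning. Since $1/\tau\le\mathrm{poly}(k,d,M,1/\epsilon)$, the condition on $k$ holds for some $k=O(\epsilon^{-2}\log(d(M+2)/\epsilon))$. Now apply Theorem 3(a). ∎

## A.7 Arbitrary norms

**Proof of Theorem 4**

Let $0<M^2<\kappa_\epsilon(F,D)$. For every kernel $K$ with diagonal at most one, separation gives $f\in F$ and $|\psi|\le1$ with

$$\mathbb E_D[\psi f]>\epsilon+M\sqrt{K[\psi]}.$$

In particular, $K[\psi]\le M^{-2}$.

By the minimax theorem, there is a random pair $(f,\psi)$ such that $\mathbb E_D[\psi f]\ge\epsilon$ always, and $\mathbb EK[\psi]\le M^{-2}$ for all such $K$. Consequently,

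$$\mathbb E\,\big|\mathbb E_D[\psi\phi]\big|^2\le M^{-2}\max_x|\phi(x)|^2\quad\text{for every fixed vector-valued }\phi. \tag{6}$$

Multiply the pair by a uniform sign, so that $f(x)$ and $\psi(x)$ have mean zero for each $x$.

Let $\rho(x)=\mathbb E[f(x)\psi(x)]$ and $U=\{\rho\ge\epsilon/2\}$. Then $D(U)\ge\epsilon/2$. On $U$, put $\psi'=\epsilon\psi/(2\rho)$, so that $|\psi'|\le1$.

Let $P_0$ have input law $D(\cdot\mid U)$ and an independent uniform label. Draw $k$ independent pairs, and define

$$\tilde P=\prod_{j=1}^k\big(1+y\psi_j'(x)\big)\,P_0,\qquad Z=\int d\tilde P,\qquad\bar f=\frac2{\epsilon k}\sum_jf_j\in\frac2\epsilon F.$$

*The queries see little.* For $|g|\le1$, expand $\int g\,d(\tilde P-P_0)$ over the nonempty subsets of $[k]$. The terms are orthogonal, because the $\psi_j'$ are independent and centered.

Fix one term, and condition on all but one of its factors $\psi_j'$. The term then has the form $\mathbb E_D[\psi_j\phi]$ with $|\phi|\le2/\epsilon$. Applying (6) to the $T+1$ queries and to the constant function gives

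$$\mathbb E\big[\mathsf N(\tilde P-P_0)^2+(Z-1)^2\big]\le\beta^2:=\frac{(T+2)2^{k+2}}{\epsilon^2M^2}.$$

*The class fits well.* For fixed $(x,y)$, the weight $\prod_j(1+y\psi_j'(x))$ defines a new product law on the $k$ pairs. Under this law, each $f_j(x)$ has mean $y\epsilon/2$ and variance at most one. Therefore

$$\mathbb E\int(y-\bar f)^2d\tilde P\le\frac4{\epsilon^2k}\le\frac{\theta^2}3.$$

By Markov's inequality, some outcome satisfies all three of

$$\mathsf N(\tilde P-P_0)\le2\beta,\qquad|Z-1|\le2\beta,\qquad\int(y-\bar f)^2d\tilde P\le2\theta^2/3.$$

Suppose $\beta<\tau/6$. Then $Z>2/3$, so the law $P=\tilde P/Z$ has $R(\bar f)\le\theta^2$ and input marginal at most $(3\cdot2^k/\epsilon)D$. But $\mathsf N(P-P_0)\le4\beta<2\tau/3$, which contradicts Lemma 2.

Hence $\beta\ge\tau/6$, that is, $M^2\le144\cdot2^k(T+2)/(\epsilon\tau)^2$. ∎

## A.8 Invariant norms

**Proof of Theorem 5**

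*Smoothing preserves $F$.* Since $d$ is even, there is an orthogonal matrix $J$ with $J^{\mathsf T}=-J$. Conjugate it by a Haar-random orthogonal matrix. Then $\cos\alpha\,\mathrm{Id}+\sin\alpha\,J$ is a rotation that sends each $x$ to a uniform point at angle $\alpha$ from $x$.

The Poisson operator $\mathcal P_\rho$, for $0\le\rho<1$, is a mixture of these spherical means, and it multiplies spherical harmonics of degree $j$ by $\rho^j$. Since $F$ is invariant, convex and closed, $\mathcal P_\rho F\subseteq F$.

*Removing low degrees.* Let $\rho_i=i/(2\ell)$ for $0\le i\le\ell$. Let $w_i$ be the Lagrange weights that extrapolate from these nodes to the point $1$. They satisfy

$$\sum_i|w_i|\le\sum_i\frac{(2\ell)^\ell}{i!(\ell-i)!}=\frac{(4\ell)^\ell}{\ell!}\le11^\ell.$$

Hence, for $f\in F$,

$$g=\frac{f-\sum_iw_i\mathcal P_{\rho_i}f}{1+11^\ell}\in F.$$

The numerator multiplies degree $j$ by $1-\sum_iw_i\rho_i^j$, which is the interpolation error of $\rho^j$ at $1$. This vanishes for $j\le\ell$.

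For $j>\ell$, it equals $\prod_i(1-\rho_i)$ times the complete homogeneous symmetric polynomial of degree $j-\ell-1$ in $(\rho_0,\dots,\rho_\ell,1)$. It is therefore at least $2^{-\ell}$. So $g$ has no component of degree at most $\ell$, and

$$\|f^{>\ell}\|_2\le2\cdot22^\ell\|g\|_2. \tag{7}$$

*What remains must be small.* The spaces of harmonics of degree above $\ell$ are irreducible and pairwise inequivalent, and each has dimension at least $N=\binom d{\ell+1}$. For a Haar-random rotation $O$ and any $|\phi|\le1$, Schur orthogonality gives

$$\mathbb E_O\big|\mathbb E_D[(g\circ O)\phi]\big|^2\le1/N.$$

Apply this to $\phi=\frac12\big(g_t^\omega(x,1)-g_t^\omega(x,-1)\big)$, for the queries of the run on random labels. For some $O$, the answers of that run are valid for both targets $\pm g\circ O$ with probability at least $1-T/(\tau^2N)>2/3$.

The algorithm fails on each target with probability at most $1/3$. So for some seed, the same output is within $\delta$ of both $g\circ O$ and $-g\circ O$. Thus $\|g\|_2\le\delta$, and (7) gives the first claim.

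*The polynomial case.* Let $\ell$ be the least integer with $d^{\ell/4}\ge4(2d/\epsilon)^a$, and let $\delta=\epsilon/(2\cdot22^\ell)$. For $d\ge d_0(a)$ and $\epsilon\ge2^{-\sqrt d}$, we have $\ell+1\le\sqrt d$ and $22^a\le d^{1/4}$. Therefore

$$3(d/\delta)^a<d^{\ell/2}\le\binom d{\ell+1}.$$

The first claim now applies. The polynomials of degree at most $\ell$ span a space of dimension at most $(d+1)^\ell=(d/\epsilon)^{O(a)}$. ∎
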